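\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[margin=0.75in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hK}{\widehat K}

\title{The Exact Asymptotic Value of Active Learning for Global Sensitivity Analysis with Mat\'ern Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active learning is used in global sensitivity analysis in the hope that points chosen from past runs will need a much smaller budget than a design fixed in advance. We determine how much can be gained, in the limit of large budgets, when the model is a path of a known Mat\'ern Gaussian process of smoothness $\nu$ on $[0,1]^d$, observed without noise. We treat a class of differentiable indices that contains the Sobol' indices (for independent inputs with bounded density) and the derivative-based measures, or DGSMs (for $\nu>2$ and a $C^1$ input density). We obtain the exact asymptotics of the smallest Bayes risk over all sequential strategies, with a constant given by a variational formula. Two batches of runs attain this risk, and all asymptotically optimal strategies share one explicit limiting point density. For quadratic indices, such as DGSMs and unnormalized Sobol' variances, active learning asymptotically saves less than the fraction $1-2/\pi\approx36\%$ of the runs needed by the best fixed design. No smaller bound holds in all dimensions. The proofs rest on an extension, to Mat\'ern fields in every dimension, of the Sacks--Ylvisaker theorem on optimal designs for weighted integrals.
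\end{abstract}

\section{Introduction}
Global sensitivity analysis (GSA) measures how strongly each input of a simulator affects its output. Two standard tools are the Sobol' indices \cite{sobol} and the derivative-based global sensitivity measures (DGSM) \cite{dgsm}. When runs are expensive, both are computed from a Gaussian process (GP) surrogate, and their accuracy depends on where the simulator has been run. Several authors therefore choose the runs sequentially, with acquisition functions aimed at Sobol' indices \cite{gratiet,chauhan}, active subspaces \cite{wycoff} or DGSMs \cite{belakaria}. Lambert, Helbert and Lauvernet \cite{lhl} observe that designs of equal size can give very different errors. They search for good designs by reducing, one run at a time, the posterior variance of the squared GP gradient summed over the input space. These works compare strategies numerically. They leave open the questions behind the comparison: what is the smallest error that any strategy can reach, where must the points go to reach it, and how much of the improvement is due to adapting to the data?

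Theory answers these questions only in part. For linear functionals of a GP and a fixed budget, adaptation is useless \cite{tww}, but sensitivity indices are nonlinear. For nonlinear targets there are consistency theorems for stepwise uncertainty reduction \cite{bbg} and upper bounds for adaptive Bayesian quadrature \cite{kh}. For integrals, the optimal order of the error is classical \cite{ritterbook}, and recent work establishes rates for greedy rules \cite{greedy}. However, orders of convergence cannot measure the value of adaptation here, because the best adaptive and the best fixed designs turn out to have the same order. Exact asymptotics are needed. For weighted integrals in dimension one, they are due to Sacks and Ylvisaker \cite{sy} and were extended by Ritter \cite{ritter}. In dimension two, Stein \cite{stein95} found the optimum within a class of locally lattice designs and conjectured that it is optimal among all designs. Limit laws over all point configurations are known in quantization \cite{zador} and in compliance problems for membranes and plates \cite{bsv,bn}, where the underlying energy is local. We know of no such law for general Mat\'ern fields, whose native norm is usually nonlocal, nor for the sequential estimation of a sensitivity index.

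In this work, we solve the optimal design problem asymptotically, for noise-free runs of a GP with a known Mat\'ern kernel of smoothness $\nu$ on $[0,1]^d$. Let $w$ be the random density of the derivative of the index with respect to the model, and let $q=d/(d+\nu)$. For the regular indices of Section \ref{sec:indices}, the optimal Bayes risk with $n$ runs, multiplied by $n^{1+2\nu/d}$, converges to a constant $\kappa$ times
\[
\underbrace{\Bigl(\int(\E|w|^2)^{q/2}\Bigr)^{2/q}}_{\text{fixed designs}},\qquad
\underbrace{\E\Bigl[\Bigl(\int|w|^q\Bigr)^{2/q}\Bigr]}_{\text{active learning}},\qquad
\underbrace{\Bigl(\E\int|w|^q\Bigr)^{2/q}}_{\text{active learning with stopping}}.
\]
The constant $\kappa$ depends only on the kernel. We do not evaluate it in closed form, but it cancels when the three risks are compared. For quadratic indices, the comparison shows that active learning needs asymptotically more than $2/\pi$ times the budget of the best fixed design. For a DGSM with uniform inputs, $\nu>2$ and $d\ge2$, Latin hypercubes and Sobol' sequences lose a power of $n$. Large asymptotic gains over these baselines are thus possible, but they do not require adaptation.

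Section \ref{sec:gp} recalls GP regression and Section \ref{sec:al} sets up the design problem. The main results are stated in Section \ref{sec:main} and applied to the benchmark setting of \cite{lhl} in Section \ref{sec:app}. The proofs are in the appendices.

\section{Background on Gaussian process regression}\label{sec:gp}
\subsection{Mat\'ern processes}
Let $\cX=[0,1]^d$ with $d\ge1$. The model is a path of a centered GP $\eta$ with Mat\'ern covariance $K(x-x')$ of smoothness $\nu>0$ and length scales $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_d)$. With the convention $\hK(\xi)=\int e^{-\ii\xi\cdot x}K(x)\dd x$, this means that for some $A>0$,
\[
\hK(\xi)=A\,(2\nu+|\Theta\xi|^2)^{-s},\qquad s=\nu+d/2 .
\]
We write $\hK_\infty(\xi)=A|\Theta\xi|^{-2s}$ and
\[
\beta=\frac{2s}{d}=1+\frac{2\nu}{d},\qquad q=\frac{2}{1+\beta}=\frac{d}{d+\nu}.
\]
The reproducing kernel Hilbert space $\cH$ of $K$ on $\cX$ is $H^s(\cX)$ with an equivalent norm. The paths of $\eta$ lie in $C^l(\cX)$ for every integer $0\le l<\nu$.

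\subsection{Posterior variance of an integral}
For a finite signed measure $r$ with compact support, set
\[
\|r\|^2=\iint K(x-x')\dd r(x)\dd r(x')=(2\pi)^{-d}\int|\hat r|^2\hK .
\]
This norm is equivalent to that of $H^{-s}(\R^d)$. Given the values of $\eta$ on a finite design $\bX\subset\cX$, the posterior standard deviation of $\int\eta\dd\mu$ is
\begin{equation}\label{eq:e}
e(\mu,\bX)=\min_{a\in\R^{\bX}}\Bigl\|\mu-\sum_{x\in\bX}a_x\delta_x\Bigr\|
=\sup\Bigl\{\int u\dd\mu:\ \|u\|_{\cH}\le1,\ u|_{\bX}=0\Bigr\}.
\end{equation}
For a finite or countable family $\mu=(\mu_a)$, set $e(\mu,\bX)^2=\sum_ae(\mu_a,\bX)^2$. This is a nonnegative quadratic form in $\mu$, and it does not increase when points are added. We write
\[
e_n(\mu)=\inf\{e(\mu,\bX):\ \bX\subset\cX,\ \#\bX\le n\}.
\]
Let $\omega$ be the surface measure on $\partial\cX$ (the counting measure if $d=1$). We denote by $\cM$ the Hilbert space of families
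\[
\mu=w\dd x+g\dd\omega,\qquad \|\mu\|_{\cM}^2=\int_{\cX}|w|^2\dd x+\int_{\partial\cX}|g|^2\dd\omega<\infty,
\]
where $|\cdot|$ is the $\ell^2$ norm over the components. The functions $w$ and $g$ may change sign.

\section{Active learning for sensitivity indices}\label{sec:al}
\subsection{Sensitivity indices and their derivatives}\label{sec:indices}
Fix an integer $0\le l<\nu$. An index $T:C^l(\cX)\to\R^m$ is \emph{smooth} if it is Fr\'echet differentiable with
\[
T'(f)u=\int u\dd\mu_f,\qquad \mu_f=w_f\dd x+g_f\dd\omega,
\]
where $f\mapsto\mu_f\in\cM$ is continuous and $\E|T(\eta)|^2+\E\|\mu_\eta\|_{\cM}^2<\infty$. It is \emph{quadratic} if, in addition, $\mu_f$ is linear in $f$. An index $T$ is \emph{regular} if there are smooth indices $T_j$ such that $T_j(\eta)\to T(\eta)$ in mean square and their derivatives at $\eta$ converge in mean square in $\cM$. The limit is again written $\mu_\eta=w_\eta\dd x+g_\eta\dd\omega$. In the following examples, the input vector $X$ has density $\rho$ on $\cX$.

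\subsubsection*{Derivative-based measures}
Suppose that $\nu>2$ and $\rho\in C^1(\cX)$; the inputs may be dependent. The DGSM $D_k(f)=\int(\partial_kf)^2\rho\dd x$ is quadratic with $l=2$. Indeed, if $\mathbf n$ is the outer normal, integration by parts gives
\begin{equation}\label{eq:dgsm}
w_f=-2\,\partial_k(\rho\,\partial_kf),\qquad g_f=2\rho\,\mathbf n_k\,\partial_kf .
\end{equation}
The vector $(D_1,\dots,D_d)$, its sum, and the active subspace matrix $\int\nabla f\,\nabla f^\top\rho\dd x$ are quadratic for the same reason.

\subsubsection*{Variance-based indices}
Suppose that the inputs are independent and $\rho$ is bounded; here any $\nu>0$ is allowed and $l=0$. The variance of $f(X)$ is $V(f)=\int(\Pi_0f)^2\rho\dd x$, with $\Pi_0f=f-\int f\rho\dd x$. Each first-order or total partial variance has the form $V_\Pi(f)=\int(\Pi f)^2\rho\dd x\le V(f)$, where $\Pi$ is an orthogonal projection of $L^2(\rho)$. It is quadratic, with $w_f=2\rho\,\Pi f$ and $g_f=0$. The Sobol' index $S=V_\Pi/V$ is regular, with
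\[
w_f=2\rho\,\bigl(\Pi f-S(f)\,\Pi_0f\bigr)/V(f).
\]
To see this, take $T_j=V_\Pi/(V+1/j)$, whose derivative has norm at most $4\|\rho\|_\infty^{1/2}V^{-1/2}$. Since $\hK>0$, the variable $V(\eta)$ is a series of independent $\chi^2_1$ variables with infinitely many positive coefficients. Hence $\E[1/V(\eta)]<\infty$, and dominated convergence applies.

\subsection{Strategies and their risk}
A strategy chooses each point $x_i\in\cX$ as a measurable function of the previous observations and of a random seed independent of $\eta$. It then observes $\eta(x_i)$. At the end it returns an estimate $\widehat T$, and its risk is $\E|\widehat T-T(\eta)|^2$. We compare the infima of this risk over three classes:
\begin{itemize}
\item $R_n^{\rm fix}$: the $n$ points are chosen before any observation.
\item $R_n^{\rm act}$: the $n$ points are chosen sequentially.
\item $R_n^{\rm stop}$: the points are chosen sequentially, up to a stopping time $N$ with $\E N\le n$.
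\end{itemize}
Clearly $R_n^{\rm stop}\le R_n^{\rm act}\le R_n^{\rm fix}$. The best estimate is the posterior mean, whose risk is the expected posterior variance summed over the components of $T$. Up to scaling and discretization of the integral, the criterion \texttt{GlobalGradVarRed} of \cite{lhl} is the one-step look-ahead rule for $T=\sum_kD_k$. The quantity $R_n^{\rm act}$ is the value of the full $n$-step problem, so it bounds what any acquisition function can achieve.

\section{Optimal active learning}\label{sec:main}
We first find the optimal designs for a linear functional with a known weight. We then show that active learning can do as well as if it knew the weight $w_\eta$ in advance, and no better. Finally, we convert the resulting risks into budgets.

\subsection{Optimal designs for a known weight}
A \emph{periodic rule} consists of $M\ge1$ nodes $y_i\in[0,1)^d$ and real weights $a_i$ with $\sum_ia_i=1$. Set $c_z=\sum_ia_ie^{-2\pi\ii z\cdot y_i}$ and
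\begin{equation}\label{eq:kappa}
\mathcal E=\sum_{z\in\Z^d\setminus\{0\}}|c_z|^2\,\hK_\infty(2\pi z),\qquad \kappa=\inf M^\beta\mathcal E,
\end{equation}
where the infimum is over all periodic rules of all sizes.

\begin{theorem}\label{thm:linear}
Let $d\ge1$ and $\nu>0$. Then $0<\kappa<\infty$, and for every $\mu=w\dd x+g\dd\omega\in\cM$,
\begin{equation}\label{eq:linear}
\lim_{n\to\infty}n^\beta e_n(\mu)^2=\kappa\Bigl(\int_{\cX}|w|^q\Bigr)^{2/q}.
\end{equation}
Moreover, let $\bX_n\subset\cX$ satisfy $\#\bX_n\le n+o(n)$, where $n$ runs through any infinite set of integers, and let $\tau_n=n^{-1}\sum_{x\in\bX_n}\delta_x$.
\begin{enumerate}
\item[(i)] If $\tau_n$ converges weakly to a measure whose absolutely continuous part has density $p$, then, with $0\cdot\infty=0$,
\[
\liminf n^\beta e(\mu,\bX_n)^2\ge\kappa\int_{\cX}|w|^2p^{-\beta}.
\]
\item[(ii)] If $w\ne0$ and $n^\beta e(\mu,\bX_n)^2$ tends to the right side of \eqref{eq:linear}, then $\tau_n$ converges weakly to the probability measure with density $p_w=|w|^q/\int|w|^q$.
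\end{enumerate}
\end{theorem}

Appendix \ref{app:linear} contains the proof. No separation or regularity of the designs is assumed. For $d=1$ and $\nu=1/2$, we recover the density proportional to $|w|^{2/3}$ found in \cite{sy}. The theorem settles the large-scale distribution of optimal designs. Whether their local pattern is a lattice, as in Stein's conjecture \cite{stein95}, is a separate question that we do not address.

\subsection{The Bayes-optimal strategy}
For a regular index, define
\[
I=\int_{\cX}|w_\eta|^q\dd x,\qquad \bar w(x)=\bigl(\E|w_\eta(x)|^2\bigr)^{1/2},\qquad \bar I=\int_{\cX}\bar w^{\,q}\dd x .
\]
Algorithm \ref{alg} uses a pilot design $G$ of $o(n)$ points. It is a grid, refined on the faces of $\cX$, whose size is specified in Appendix \ref{app:pilot}.

\begin{algorithm}[h]
\caption{Two-batch strategy}\label{alg}
\begin{algorithmic}[1]
\State Run the model on $G$ and compute $\hat\mu=\E[\mu_\eta\mid\eta|_G]$.
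\State Choose a set $\bX$ of $n-\#G$ points for which $e(\hat\mu,G\cup\bX)$ is within $n^{-\beta}$ of its infimum.
\State Run the model on $\bX$ and return the posterior mean of $T(\eta)$.
\end{algorithmic}
\end{algorithm}

For a quadratic index, $\hat\mu$ is simply the derivative of $T$ at the pilot GP mean.

\begin{theorem}\label{thm:bayes}
For every regular index $T$,
\[
n^\beta R_n^{\rm fix}\to\kappa\,\bar I^{\,2/q},\qquad
n^\beta R_n^{\rm act}\to\kappa\,\E\bigl[I^{2/q}\bigr],\qquad
n^\beta R_n^{\rm stop}\to\kappa\,(\E I)^{2/q}.
\]
Algorithm \ref{alg} attains the second limit. Conversely, for any sequence of $n$-point strategies that attains it and any continuous function $\varphi$ on $\cX$,
\begin{equation}\label{eq:law}
\frac1n\sum_{i=1}^n\varphi(x_i)\longrightarrow\frac1I\int_{\cX}\varphi\,|w_\eta|^q\dd x
\qquad\text{in probability on the event }\{I>0\}.
\end{equation}
\end{theorem}

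The proof is in Appendix \ref{app:bayes}. To first order, a single adaptation to the data is therefore as good as solving the whole dynamic program.

\subsection{The gain over fixed designs}
Suppose that $\bar I>0$. For each class of strategies, let $N^{\bullet}(\varepsilon)=\min\{n:R_n^{\bullet}\le\varepsilon^2\}$ be the budget needed for accuracy $\varepsilon$. Theorem \ref{thm:bayes} and the identity $q\beta=2-q$ give
\begin{equation}\label{eq:gamma}
\gamma^{\rm act}:=\lim_{\varepsilon\to0}\frac{N^{\rm act}(\varepsilon)}{N^{\rm fix}(\varepsilon)}=\biggl(\frac{\E[I^{2/q}]}{\bar I^{\,2/q}}\biggr)^{1/\beta},\qquad
\gamma^{\rm stop}:=\lim_{\varepsilon\to0}\frac{N^{\rm stop}(\varepsilon)}{N^{\rm fix}(\varepsilon)}=\biggl(\frac{\E I}{\bar I}\biggr)^{2/(2-q)}.
\end{equation}
With $Z\sim\mathcal N(0,1)$, set
\[
\gamma_q=\bigl(\E|Z|^q\bigr)^{2/(2-q)}=\biggl(\frac{2^{q/2}\,\Gamma\bigl(\frac{q+1}{2}\bigr)}{\sqrt\pi}\biggr)^{2/(2-q)}.
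\]

\begin{theorem}\label{thm:gain}
For every quadratic index with $\bar I>0$, scalar or vector-valued,
\[
\frac2\pi<\gamma_q\le\gamma^{\rm stop}\le\gamma^{\rm act}\le1 .
\]
The lower bounds are sharp in the following sense.
\begin{enumerate}
\item[(i)] If the index is scalar, then $\gamma^{\rm stop}=\gamma_q$.
\item[(ii)] If $T=D_1$, $\nu>2$, the inputs are uniform and $\Theta=\theta\,\mathrm{Id}$, then $\gamma^{\rm act}\to\gamma_q$ as $\theta\to0$.
\item[(iii)] For fixed $\nu$, $\gamma_q\to2/\pi$ as $d\to\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:gain}. By (i), when stopping is allowed, the saving on a scalar quadratic index depends only on $\nu/d$. It is the same for a DGSM and for a partial variance, whatever the length scales and the admissible input density.

\begin{remark}
The bound does not extend to all regular indices. For $T(f)=\int e^{af}\dd x$ with $a\neq0$ and $K(0)=1$, formula \eqref{eq:gamma} gives $\gamma^{\rm stop}=e^{-qa^2}$, which can be arbitrarily small. For normalized Sobol' indices, \eqref{eq:gamma} gives the exact gain, but we do not claim the bound $2/\pi$.
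\end{remark}

\section{Application to the benchmark setting}\label{sec:app}
We now take uniform inputs, as in the test cases of \cite{lhl}.

\subsection{Optimal densities and savings}
By \eqref{eq:dgsm} and \eqref{eq:law}, when $\nu>2$ the optimal point density is proportional to
\[
\Bigl(\sum_{k=1}^d(\partial_k^2\eta)^2\Bigr)^{q/2}\quad\text{for }T=(D_1,\dots,D_d),
\qquad\qquad
|\Delta\eta|^{q}\quad\text{for }T=\sum_kD_k .
\]
Although DGSMs measure gradients, the informative regions are those of large curvature. As an illustration, apply Theorem \ref{thm:linear} with $\nu=5/2$ to the linearization of $D_2$ at the Ishigami function, for which $\partial_2f=7\sin2x_2$ on $[-\pi,\pi]^3$. The optimal density is proportional to $|\cos2x_2|^{6/11}$. It vanishes exactly where $|\partial_2f|$ is largest.

Table \ref{tab} evaluates the bound of Theorem \ref{thm:gain} in several of the dimensions used in \cite{lhl}.

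\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
$d$ & 2 & 3 & 4 & 6 & 15 & $\to\infty$\\
\midrule
$q$ & $4/9$ & $6/11$ & $8/13$ & $12/17$ & $6/7$ & $1$\\
$1-\gamma_q$ & 21\% & 24\% & 27\% & 29\% & 33\% & 36\%\\
\bottomrule
\end{tabular}
\caption{Largest asymptotic saving over the best fixed design for a quadratic index and the Mat\'ern-$5/2$ kernel, rounded to the nearest percent.}\label{tab}
\end{table}

\subsection{Space-filling designs}
Theorem \ref{thm:gain} compares active learning with the \emph{best} fixed design. For DGSMs, the usual baselines are far from that design.

\begin{proposition}\label{prop:sf}
Let $d\ge2$, $\nu>2$ and $T=D_k$, with uniform inputs. Consider fixed designs of $n$ points such that, for some constant $B$ and all $t>0$, at most $B(nt+1)$ points have their $k$-th coordinate in $[0,t]$. Then there is $c>0$ such that, for large $n$, every estimate based on them has risk at least $c\,n^{-\beta+1/d}$.
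\end{proposition}

The proof is in Appendix \ref{app:sf}. Latin hypercubes satisfy the assumption with $B=1$, and Sobol' sequences with $B=2$. Their loss comes from the boundary term $g_f$ in \eqref{eq:dgsm}.

\paragraph{Practical guideline.} In this setting $\bar w$ is constant. By the construction in Appendix \ref{app:upper}, the best fixed risk is approached by a well-chosen periodic pattern together with $o(n)$ extra points on the faces. A numerical study that aims to isolate the benefit of adaptation should include such a design among its baselines.

\section{Conclusion}
For a known Mat\'ern prior and noise-free runs, we have determined the asymptotic Bayes risk of optimal active learning for regular sensitivity indices, together with the point density needed to attain it. Two batches are enough. For quadratic indices, the saving over the best fixed design is less than $1-2/\pi$.

These statements are asymptotic at fixed dimension. They do not bound the gain at small budgets such as the $15d$ runs of \cite{lhl}, nor the gain that comes from learning unknown hyperparameters. The value of $\kappa$ for $d\ge2$, the case of DGSMs with $\nu\le2$, and the exact constant achieved by one-step acquisition functions are not determined here.

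\begin{thebibliography}{99}\small
\bibitem{alt} R. Arcang\'eli, M. C. L\'opez de Silanes and J. J. Torrens. An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. \emph{Numer. Math.} 107, 2007.
\bibitem{bbg} J. Bect, F. Bachoc and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. \emph{Bernoulli} 25(4A), 2019.
\bibitem{belakaria} S. Belakaria, B. Letham, J. R. Doppa, B. Engelhardt, S. Ermon and E. Bakshy. Active learning for derivative-based global sensitivity analysis with Gaussian processes. \emph{NeurIPS}, 2024.
\bibitem{bogachev} V. I. Bogachev. \emph{Gaussian Measures}. AMS, 1998.
\bibitem{bn} G. Buttazzo and S. A. Nazarov. Optimal location of support points in the Kirchhoff plate. In \emph{Variational Analysis and Aerospace Engineering}, Springer, 2012.
\bibitem{bsv} G. Buttazzo, F. Santambrogio and N. Varchon. Asymptotics of an optimal compliance-location problem. \emph{ESAIM Control Optim. Calc. Var.} 12, 2006.
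\bibitem{cacoullos} T. Cacoullos. On upper and lower bounds for the variance of a function of a random variable. \emph{Ann. Probab.} 10, 1982.
\bibitem{chauhan} M. Chauhan et al. On active learning for Gaussian process-based global sensitivity analysis. arXiv:2308.14220, 2023.
\bibitem{cfks} H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon. \emph{Schr\"odinger Operators}. Springer, 1987.
\bibitem{greedy} Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature. Preprint, arXiv:2612.30488, 2026.
\bibitem{kh} M. Kanagawa and P. Hennig. Convergence guarantees for adaptive Bayesian quadrature methods. \emph{NeurIPS}, 2019.
\bibitem{lhl} G. Lambert, C. Helbert and C. Lauvernet. Gradient-based active learning with Gaussian processes for global sensitivity analysis. arXiv:2601.11790, 2026.
\bibitem{gratiet} L. Le Gratiet, M. Couplet, B. Iooss and L. Pronzato. Planification d'exp\'eriences s\'equentielle pour l'analyse de sensibilit\'e. \emph{46\`emes Journ\'ees de Statistique}, 2014.
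\bibitem{ritter} K. Ritter. Asymptotic optimality of regular sequence designs. \emph{Ann. Statist.} 24, 1996.
\bibitem{ritterbook} K. Ritter. \emph{Average-Case Analysis of Numerical Problems}. Springer, 2000.
\bibitem{sy} J. Sacks and D. Ylvisaker. Designs for regression problems with correlated errors. \emph{Ann. Math. Statist.} 37, 1966.
\bibitem{sobol} I. M. Sobol'. Sensitivity estimates for nonlinear mathematical models. \emph{Math. Modelling Comput. Experiments} 1, 1993.
\bibitem{dgsm} I. M. Sobol' and S. Kucherenko. Derivative based global sensitivity measures. \emph{Procedia Soc. Behav. Sci.} 2, 2010.
\bibitem{stein93} M. L. Stein. A simple condition for asymptotic optimality of linear predictions of random fields. \emph{Statist. Probab. Lett.} 17, 1993.
\bibitem{stein95} M. L. Stein. Locally lattice sampling designs for isotropic random fields. \emph{Ann. Statist.} 23, 1995.
\bibitem{tww} J. F. Traub, G. W. Wasilkowski and H. Wo\'zniakowski. \emph{Information-Based Complexity}. Academic Press, 1988.
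\bibitem{wycoff} N. Wycoff, M. Binois and S. M. Wild. Sequential learning of active subspaces. \emph{J. Comput. Graph. Statist.} 30, 2021.
\bibitem{zador} P. L. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. \emph{IEEE Trans. Inform. Theory} 28, 1982.
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:linear}}\label{app:linear}
Let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|$, and let $\|\cdot\|_*$ be the norm of $H^{-s-1}(\R^d)$. Multiplication by a function in $C_c^\infty(\R^d)$ is bounded for both norms. The \emph{residual} of a scalar measure $\mu$ on $\bX$ is the measure $\mu-\sum a_x\delta_x$ that attains the minimum in \eqref{eq:e}. Cubes are closed, $|Q|$ is the volume of $Q$, and $Q^\circ$ is its interior.

As in \cite{zador,bsv}, we reduce the problem to small cubes. The kernel couples different cubes, but the coupling is controlled by the weaker norm $\|\cdot\|_*$, in which residuals are negligible. The four lemmas that express this are proved in Section \ref{app:lemmas}.

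\subsection{Bounds on grids}
We use the following sampling inequality \cite{alt}. Let $Q$ be a cube of dimension $d'$ and let $t>d'/2$ be real. If $u\in H^t(Q)$ vanishes on a subset of $Q$ that meets every ball of radius $h$ centered in $Q$, then $\|u\|_{L^2(Q)}\le Ch^t\|u\|_{H^t(Q)}$, with $C=C(Q,t)$. We then say that the subset has fill distance at most $h$ in $Q$.

By \eqref{eq:e}, if $w$ is supported in a cube $Q\subset\cX$ and $\bX\cap Q$ has fill distance at most $h$ in $Q$, then
\begin{equation}\label{eq:int}
e(w\dd x,\bX\cap Q)\le C_Q\,h^s\|w\|_{L^2}.
\end{equation}
If $d\ge2$ and $\bX$ contains a grid of mesh $h$ on each face of $\cX$, the trace theorem and the same inequality with $d'=d-1$ give
\begin{equation}\label{eq:bd}
e(g\dd\omega,\bX)\le Ch^{s-1/2}\|g\|_{L^2(\omega)}.
\end{equation}
Since $(2s-1)/(d-1)>\beta$, taking about $n/\log n$ points on the faces makes $e(g\dd\omega,\bX)^2=o(n^{-\beta})$. If $d=1$, the two endpoints make this error zero.

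Let $G_j$ be the grid $2^{-j}\Z^d\cap\cX$, completed when $d\ge2$ by the dyadic grids of mesh $2^{-\lceil jd/(d-1)\rceil}$ on the faces. These sets are nested and $\#G_j\le C2^{jd}$. From \eqref{eq:int} and \eqref{eq:bd}, for all $\mu\in\cM$,
\begin{equation}\label{eq:grid}
e(\mu,G_j)\le C2^{-js}\|\mu\|_{\cM},\qquad e_n(\mu)^2\le Cn^{-\beta}\|\mu\|_{\cM}^2 .
\end{equation}

\subsection{The constant $\kappa$}
The rule with $M=1$ shows that $\kappa<\infty$, since $2s>d$. Given any periodic rule, cut the torus $\R^d/\Z^d$ into $L^d$ cubes, with $L=\lceil(2M)^{1/d}\rceil$. At least half of them contain no node in their interior. Fix $\psi\in C_c^\infty((0,1)^d)$ with integral $1$, and let $u$ be the sum of the translates of $\psi(L\,\cdot)$ to these cubes.

The Fourier coefficients of $u$ satisfy $u_0\ge1/2$ and $\sum_z|z|^{2t}|u_z|^2\le C_tL^{2t}$ for integers $t\ge0$. By H\"older's inequality, the last bound also holds for $t=s$. Since $0=\sum_ia_iu(y_i)=u_0+\sum_{z\ne0}u_z\bar c_z$, the Cauchy--Schwarz inequality gives
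\[
\tfrac14\le\mathcal E\sum_{z\ne0}|u_z|^2/\hK_\infty(2\pi z)\le C\,\mathcal E\,L^{2s}\le C'M^\beta\mathcal E .
\]
Hence $\kappa>0$.

\subsection{The lower bound (i)}
By Fatou's lemma for the sum over components, we may assume that $\mu$ is scalar. Let $\tau$ be the limit of $\tau_n$. Fix $\varepsilon>0$, and let $\bX_n'$ be the union of $\bX_n$ and a regular grid of $\lceil(\varepsilon n)^{1/d}\rceil^d$ points. It suffices to prove
\begin{equation}\label{eq:goal}
\liminf n^\beta e(\mu,\bX_n')^2\ge\kappa\int w^2(p+\varepsilon)^{-\beta},
\end{equation}
because $e(\mu,\bX_n)\ge e(\mu,\bX_n')$ and we can then let $\varepsilon\to0$ by monotone convergence.

By \eqref{eq:int}, $n^{\beta/2}e(\mu,\bX_n')$ is Lipschitz in $w\in L^2$, uniformly in $n$. The right side of \eqref{eq:goal} is also continuous in $w\in L^2$. We may therefore assume that $w$ equals a constant $w_Q$ on the interior of each cube $Q$ of a dyadic partition of side $\ell$.

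Let $r_n$ be the residual of $\mu$ on $\bX_n'$. We pass to a subsequence that realizes the lower limit, which we may assume finite. Then $\|r_n\|=O(n^{-\beta/2})$, and Lemma \ref{lem:hf} gives $\|r_n\|_*=o(n^{-\beta/2})$.

\paragraph{Localization.} Choose $\chi_Q\in C_c^\infty(Q^\circ)$ with $0\le\chi_Q<1$, and set $\chi_0=(1-\sum_Q\chi_Q^2)^{1/2}$. Then $\chi_0-1\in C_c^\infty(\R^d)$. For each of these functions $\chi$, Lemma \ref{lem:comm} gives $\|\chi r_n\|^2=\langle r_n,\chi^2r_n\rangle+o(n^{-\beta})$. Summing and dropping the term of $\chi_0$, we obtain
\begin{equation}\label{eq:ims}
\sum_Q\|\chi_Qr_n\|^2\le\|r_n\|^2+o(n^{-\beta}).
\end{equation}
This is an analogue of the IMS localization formula \cite{cfks}.

\paragraph{From one cube to a periodic rule.} For a measure $r$ supported in $Q$, define the seminorm
\begin{equation}\label{eq:per}
[r]^2=\ell^{-d}\sum_{z\ne0}|\hat r(2\pi z/\ell)|^2\,\hK_\infty(2\pi z/\ell).
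\end{equation}
It vanishes for $r=1_Q\dd x$. If $\lambda$ is carried by $M$ points of $Q$, then rescaling by $\ell$ and normalizing the weights in \eqref{eq:kappa} gives
\begin{equation}\label{eq:scale}
[\lambda]^2\ge\kappa\,\ell^{2s-d}\,\lambda(Q)^2M^{-\beta}.
\end{equation}
Let $r_{n,Q}$ be the residual of $w_Q(1_Q-\chi_Q)\dd x$ on $\bX_n'\cap Q$. By \eqref{eq:int}, for large $n$,
\[
\|r_{n,Q}\|\le Cn^{-\beta/2}\|1_Q-\chi_Q\|_{L^2},
\]
where $C$ depends on $\varepsilon$, $\ell$ and $w$, but not on $\chi_Q$ or $n$. Since $\chi_Q$ vanishes on $\partial\cX$, we have
\[
\chi_Qr_n+r_{n,Q}=w_Q1_Q\dd x-\lambda_{n,Q}
\]
for a measure $\lambda_{n,Q}$ carried by $\bX_n'\cap Q$. Lemma \ref{lem:per} shows that $\lambda_{n,Q}(Q)\to w_Q|Q|$ and that
\begin{equation}\label{eq:up}
[\lambda_{n,Q}]\le\|\chi_Qr_n\|+C'n^{-\beta/2}\|1_Q-\chi_Q\|_{L^2}+o(n^{-\beta/2}),
\end{equation}
with $C'$ independent of $\chi_Q$ and $n$. As $Q$ is closed, $\limsup n^{-1}\#(\bX_n'\cap Q)\le\tau(Q)+\varepsilon|Q|$. Hence \eqref{eq:scale} yields
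\begin{equation}\label{eq:low}
\liminf n^\beta[\lambda_{n,Q}]^2\ge\kappa\,w_Q^2\,|Q|\,\bigl(\tau(Q)/|Q|+\varepsilon\bigr)^{-\beta}.
\end{equation}

\paragraph{Summation.} Take the $\ell^2$ norm over $Q$ in \eqref{eq:up} and use \eqref{eq:ims} and \eqref{eq:low}. Letting first $n\to\infty$ and then $\chi_Q\to1_Q$ in $L^2$, we get
\[
\liminf n^\beta e(\mu,\bX_n')^2\ge\kappa\sum_Qw_Q^2\,|Q|\,\bigl(\tau(Q)/|Q|+\varepsilon\bigr)^{-\beta}.
\]
This holds for every finer dyadic partition. By Lebesgue's differentiation theorem, $\tau(Q)/|Q|\to p(x)$ for almost every $x$ as $Q\ni x$ shrinks. Fatou's lemma now gives \eqref{eq:goal}.

\subsection{The upper bound and the limit density}\label{app:upper}
Fix a periodic rule, and a probability density $p$ that equals a constant $p_Q>0$ on each cube of a dyadic partition. Set $h_Q=(M/(np_Q))^{1/d}$. Let $\bX_n$ consist, in each cube $Q$, of the points $h_Q(y_i+z)$, $z\in\Z^d$, that lie in $Q$. Then $\#\bX_n=n+o(n)$, and the fill distance of $\bX_n$ is $O(n^{-1/d})$. We claim that for every square-integrable family $w$,
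\begin{equation}\label{eq:upper}
\limsup n^\beta e(w\dd x,\bX_n)^2\le M^\beta\mathcal E\int|w|^2p^{-\beta}.
\end{equation}
By \eqref{eq:int} and density, it suffices to treat families with finitely many nonzero components, each of the form $\sum_Q\phi_Q$ with $\phi_Q\in C_c^\infty(Q^\circ)$. We can then treat one component at a time.

Let $r_Q$ be the measure of Lemma \ref{lem:comb} for $\phi=\phi_Q$ and $h=h_Q$. The sum $\sum_Qr_Q$ is admissible in the minimum \eqref{eq:e}, and
\[
n^\beta\|r_Q\|^2\to M^\beta\mathcal E\,p_Q^{-\beta}\|\phi_Q\|_{L^2}^2,\qquad\|r_Q\|_*=o(n^{-\beta/2}).
\]
For $Q\ne Q'$, apply Lemma \ref{lem:comm} with $\chi=1$ on the support of $\phi_Q$ and $\chi=0$ on that of $\phi_{Q'}$. It gives $\langle r_Q,r_{Q'}\rangle=o(n^{-\beta})$, which proves \eqref{eq:upper}.

Adding $o(n)$ points on the faces makes the contribution of $g\dd\omega$ negligible. To respect a budget of $n$, use the design of index $\lfloor(1-\delta)n\rfloor$ and let $\delta\to0$. Taking the infimum over periodic rules, we obtain
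\[
\limsup n^\beta e_n(\mu)^2\le\kappa\int|w|^2p^{-\beta}.
\]
This proves \eqref{eq:linear} if $w=0$. Otherwise take $p=(1-\varepsilon)p_j+\varepsilon$, where $p_j$ is obtained by averaging $p_w$ over the dyadic cubes of side $2^{-j}$. By dominated convergence, the integral has a limit as $j\to\infty$, which is at most
\[
(1-\varepsilon)^{-\beta}\int|w|^2p_w^{-\beta}=(1-\varepsilon)^{-\beta}\Bigl(\int|w|^q\Bigr)^{2/q}.
\]
Letting $\varepsilon\to0$ gives the upper bound in \eqref{eq:linear}.

For the converse, every subsequence of $(\tau_n)$ has a further subsequence that converges weakly to a measure of mass at most $1$. If $p$ is the density of its absolutely continuous part and $\int|w|^2p^{-\beta}<\infty$, H\"older's inequality gives
\[
\Bigl(\int|w|^q\Bigr)^{1+\beta}\le\Bigl(\int|w|^2p^{-\beta}\Bigr)\Bigl(\int p\Bigr)^{\beta}\le\int|w|^2p^{-\beta}.
\]
Since $1+\beta=2/q$, this and (i) prove the lower bound in \eqref{eq:linear}. Under the assumptions of (ii), both inequalities must be equalities. Then $\int p=1$, so the limit has no singular part, and $p$ is proportional to $|w|^2p^{-\beta}$, so $p=p_w$. All subsequential limits coincide, and (ii) follows.\qed

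\subsection{Four lemmas}\label{app:lemmas}
The principle behind the first lemma, that kriging errors on dense designs live at high frequencies, also underlies \cite{stein93}.

\begin{lemma}[Residuals]\label{lem:hf}
If the fill distance of $\bX_n$ in $\cX$ tends to $0$ and $r_n$ is the residual on $\bX_n$ of a measure supported in $\cX$, then $\|r_n\|_*=o(\|r_n\|)$.
\end{lemma}
\begin{proof}
Normalize so that $\|r_n\|=1$. We have $\langle r_n,\delta_x\rangle=0$ for $x\in\bX_n$, and $x\mapsto\delta_x$ is continuous for $\|\cdot\|$. Hence $\langle r_n,\delta_x\rangle\to0$ for every $x\in\cX$. Since $r_n$ lies in the closed span of these Dirac masses, $r_n\to0$ weakly in $H^{-s}(\R^d)$. By Rellich's theorem, the elements of $H^{-s}(\R^d)$ supported in $\cX$ embed compactly in $H^{-s-1}(\R^d)$. Thus $\|r_n\|_*\to0$.
\end{proof}

\begin{lemma}[Commutator]\label{lem:comm}
If the real function $\chi$ is a constant plus an element of $C_c^\infty(\R^d)$, then
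\[
|\langle\chi r,r'\rangle-\langle r,\chi r'\rangle|\le C_\chi\|r\|_*\|r'\| .
\]
\end{lemma}
\begin{proof}
Constants cancel, so let $\chi\in C_c^\infty(\R^d)$. The difference equals
\[
(2\pi)^{-2d}\iint\hat\chi(\xi-\zeta)\,\bigl(\hK(\xi)-\hK(\zeta)\bigr)\,\hat r(\zeta)\,\overline{\hat r'(\xi)}\dd\xi\dd\zeta .
\]
Write $b(\xi)=1+|\xi|$. We have $|\nabla\hK|\le Cb^{-2s-1}$. For $\xi'$ on the segment from $\zeta$ to $\xi$, both $b(\xi)$ and $b(\zeta)$ are at most $b(\xi')\,b(\xi-\zeta)$. Therefore
\[
|\hK(\xi)-\hK(\zeta)|\le C\,b(\xi-\zeta)^{2s+2}\,b(\zeta)^{-s-1}\,b(\xi)^{-s}.
\]
Since $b^{2s+2}\hat\chi$ is integrable, Young's inequality concludes the proof.
\end{proof}

\begin{lemma}[Periodization]\label{lem:per}
Let $Q$ be a cube of side $\ell$, with the seminorm \eqref{eq:per}. If $r$ is supported in $Q$, then $[r]+|r(Q)|\le C_Q\|r\|$. If $r$ is supported in a compact set $F\subset Q^\circ$, then $[r]^2\le\|r\|^2+C_{Q,F}\|r\|_*^2$.
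\end{lemma}
\begin{proof}
Multiplication by a smooth cutoff equal to $1$ near $Q$ maps the $\ell$-periodic Sobolev space of order $t\ge0$ boundedly into $H^t(\R^d)$. By duality, for $r$ supported in $Q$,
\begin{equation}\label{eq:dual}
\sum_{z\in\Z^d}|\hat r(2\pi z/\ell)|^2(1+|z|)^{-2t}\le C\|r\|_{H^{-t}}^2 .
\end{equation}
The case $t=s$ is the first claim. For the second, note that $\hK_\infty(\xi)-\hK(\xi)\le C|\xi|^{-2s-2}$. By \eqref{eq:dual} with $t=s+1$ and the Poisson summation formula,
\[
[r]^2-C\|r\|_*^2\le\ell^{-d}\sum_{z\in\Z^d}|\hat r(2\pi z/\ell)|^2\hK(2\pi z/\ell)=\|r\|^2+\iint K_1(x-x')\dd r(x)\dd r(x'),
\]
where $K_1=\sum_{z\ne0}K(\cdot+\ell z)$. The Mat\'ern kernel is smooth away from $0$, and all its derivatives decay exponentially. Hence $K_1$ is smooth on $(-\ell,\ell)^d$, and on the compact set $F-F$ it agrees with some $K_2\in C_c^\infty(\R^d)$. The double integral therefore equals $(2\pi)^{-d}\int|\hat r|^2\widehat{K_2}$, which is at most $C\|r\|_*^2$.
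\end{proof}

\begin{lemma}[Error of a periodic rule]\label{lem:comb}
Fix a periodic rule and a real $\phi\in C_c^\infty(\R^d)$. Let $\Lambda_h=h^d\sum_i\sum_{z\in\Z^d}a_i\delta_{h(y_i+z)}$ and $r_h=\phi\dd x-\phi\,\Lambda_h$. As $h\to0$,
\[
h^{-2s}\|r_h\|^2\to\mathcal E\,\|\phi\|_{L^2}^2,\qquad\|r_h\|_*=O(h^{s+1}).
\]
\end{lemma}
\begin{proof}
Since $c_0=1$, Poisson summation gives $\hat r_h(\xi)=-\sum_{z\ne0}c_z\hat\phi(\xi-2\pi z/h)$. Let $P=[-\pi/h,\pi/h]^d$. The $c_z$ are bounded and $\hat\phi$ decays faster than any power. Hence, on the cell $2\pi z/h+P$, the terms with index different from $z$ add up to $O(h^{s+1})$, uniformly in $z\in\Z^d$. As $\hK$ is integrable, $\|r_h\|$ is within $O(h^{s+1})$ of the square root of
\[
\sum_{z\ne0}|c_z|^2\,(2\pi)^{-d}\int_P|\hat\phi(\zeta)|^2\,\hK(\zeta+2\pi z/h)\dd\zeta .
\]
For $z\neq0$, the quantity $h^{-2s}\hK(\zeta+2\pi z/h)$ is at most $C|z|^{-2s}$ on $P$, and for fixed $\zeta$ it tends to $\hK_\infty(2\pi z)$. Dominated convergence and Plancherel's formula give the first claim. The same argument with $(1+|\xi|^2)^{-s-1}$ in place of $\hK$ gives the second.
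\end{proof}

\section{Proof of Theorem \ref{thm:bayes}}\label{app:bayes}
\subsection{Bounding the posterior variance}
\begin{lemma}\label{lem:var}
Let $T$ be regular. Consider a strategy that stops almost surely, with final design $\bX$, and let $\cF$ be the $\sigma$-field generated by its seed and observations. Then
\[
\E\,e\bigl(\E[\mu_\eta\mid\cF],\bX\bigr)^2\le\E\bigl|T(\eta)-\E[T(\eta)\mid\cF]\bigr|^2\le\E\,e(\mu_\eta,\bX)^2 .
\]
\end{lemma}
\begin{proof}
Since $e(\mu,\bX)\le C\|\mu\|_{\cM}$, the three terms are continuous under the approximation that defines regular indices. They are also additive over components. We may thus assume that $T$ is smooth and scalar.

Under a sequential design, the posterior law is the same GP as if the points had been fixed in advance \cite{tww,bbg}. For a stopping time $N$, this applies on each event $\{N=i\}$. Given $\cF$, the path $\eta$ therefore has the law of $\eta_0+\sum_iZ_i\phi_i$. Here $\eta_0$ is the posterior mean, $(\phi_i)$ is an orthonormal basis of $\{u\in\cH:u|_{\bX}=0\}$, the $Z_i$ are independent standard normal variables, and the series converges in $C^l(\cX)$.

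The function $F(Z)=T(\eta_0+\sum_iZ_i\phi_i)$ is $C^1$ in each variable, with $\partial_iF=\int\phi_i\dd\mu_\eta$. For almost every data set, $F$ and its gradient are square-integrable. Then
\[
\sum_i(\E\,\partial_iF)^2\le\Var F\le\E\sum_i(\partial_iF)^2 .
\]
The upper bound is the Gaussian Poincar\'e inequality \cite{bogachev}. The lower bound, as in \cite{cacoullos}, follows from $\E\,\partial_iF=\E[Z_iF]$ and Bessel's inequality. By \eqref{eq:e}, $\sum_i(\int\phi_i\dd\mu)^2=e(\mu,\bX)^2$ for every scalar $\mu$. Averaging over the data ends the proof.
\end{proof}

\subsection{The pilot design}\label{app:pilot}
Let $\mu^j=\E[\mu_\eta\mid\eta|_{G_j}]$ and $\varepsilon_j^2=\E\|\mu_\eta-\mu^j\|_{\cM}^2$. The sets $G_j$ are nested with dense union and $\eta$ is continuous, so $\varepsilon_j\to0$ by martingale convergence.

For a fixed integer $i$ and $j=\lfloor d^{-1}\log_2n\rfloor-i$, we have $\#G_j\le C2^{-id}n$ and $n^\beta2^{-2sj}\varepsilon_j^2\to0$ as $n\to\infty$. Letting $i$ grow slowly enough with $n$, we obtain $j(n)\to\infty$ for which the last limit still holds and $\#G_{j(n)}=o(n)$. Set
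\[
G=G_{j(n)},\qquad\hat\mu=\mu^{j(n)},\qquad\Delta_n=e(\mu_\eta-\hat\mu,G).
\]
By \eqref{eq:grid}, $\E\Delta_n^2=o(n^{-\beta})$. For every design $\bX$, the triangle inequality gives
\begin{equation}\label{eq:stab}
|e(\mu_\eta,G\cup\bX)-e(\hat\mu,G\cup\bX)|\le\Delta_n .
\end{equation}

\subsection{Lower bounds}
Take any strategy, with design $\bX$, and also give it the values of $\eta$ on $G$. Let $\cF$ be the enlarged $\sigma$-field and $\mu'=\E[\mu_\eta\mid\cF]$. By Lemma \ref{lem:var}, the risk of the strategy is at least $\E\,e(\mu',G\cup\bX)^2$. The quadratic form $e(\cdot,G\cup\bX)^2$ is $\cF$-measurable, so
\[
\E\,e(\mu',G\cup\bX)^2=\E\,e(\mu_\eta,G\cup\bX)^2-\E\,e(\mu_\eta-\mu',G\cup\bX)^2 .
\]
The last expectation can only increase if $\mu'$ is replaced by the $\cF$-measurable element $\hat\mu$. It is thus at most $\E\Delta_n^2$. Uniformly over all strategies,
\begin{equation}\label{eq:key}
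\text{risk}\ \ge\ \E\,e(\mu_\eta,G\cup\bX)^2-o(n^{-\beta}).
\end{equation}

Let $b_n=\inf\{i^\beta e_i(\mu_\eta)^2:i\ge\#G\}$. By Theorem \ref{thm:linear}, $b_n\to\kappa I^{2/q}$ almost surely. If the strategy makes $N$ runs, then
\begin{equation}\label{eq:path}
e(\mu_\eta,G\cup\bX)^2\ge b_n\,(N+\#G)^{-\beta}.
\end{equation}
For $N=n$, Fatou's lemma gives $\liminf n^\beta R_n^{\rm act}\ge\kappa\,\E[I^{2/q}]$. For $\E N\le n$, H\"older's inequality gives
\[
\E\bigl[b_n(N+\#G)^{-\beta}\bigr]\ge\bigl(\E\,b_n^{q/2}\bigr)^{2/q}(n+\#G)^{-\beta},
\]
and Fatou's lemma yields $\liminf n^\beta R_n^{\rm stop}\ge\kappa(\E I)^{2/q}$.

\subsection{Upper bounds}
Run Algorithm \ref{alg} with a second batch of size $N'$, which may depend on the pilot data. The batch can be chosen measurably: $e(\mu,\bX)$ is an infimum of continuous functions of the points, so designs with rational coordinates suffice. Applying \eqref{eq:stab} twice,
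\[
e(\mu_\eta,G\cup\bX)\le e_{N'}(\mu_\eta)+2\Delta_n+n^{-\beta}.
\]
By Lemma \ref{lem:var},
\begin{equation}\label{eq:two}
\text{risk}^{1/2}\le\bigl(\E\,e_{N'}(\mu_\eta)^2\bigr)^{1/2}+o(n^{-\beta/2}).
\end{equation}

For $N'=n-\#G$, Theorem \ref{thm:linear} gives $n^\beta e_{N'}(\mu_\eta)^2\to\kappa I^{2/q}$ almost surely. By \eqref{eq:grid}, this sequence is dominated by $C\|\mu_\eta\|_{\cM}^2$. This proves the limit for $R_n^{\rm act}$ and shows that Algorithm \ref{alg} attains it.

For $R_n^{\rm stop}$, we may assume $\E I>0$, since otherwise the previous bound suffices. Let $\hat w$ be the interior density of $\hat\mu$ and $\hat I=\int|\hat w|^q$. Since $q<1$,
\[
\E|\hat I-I|\le\E\int|\hat w-w_\eta|^q\le\varepsilon_{j(n)}^q\to0 .
\]
Fix $\varepsilon\in(0,1/2)$ and take $N'=\lfloor(1-2\varepsilon)n\hat I/\E\hat I+\varepsilon n\rfloor$. For large $n$, we have $\E N'+\#G\le n$. The variables $n^\beta e_{N'}(\mu_\eta)^2$ are dominated by $C\varepsilon^{-\beta}\|\mu_\eta\|_{\cM}^2$ and converge in probability to
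\[
\kappa I^{1+\beta}\bigl((1-2\varepsilon)I/\E I+\varepsilon\bigr)^{-\beta}\le\kappa(1-2\varepsilon)^{-\beta}\,I\,(\E I)^\beta .
\]
Using \eqref{eq:two} and letting $\varepsilon\to0$ proves the limit for $R_n^{\rm stop}$.

\subsection{Fixed designs}
The risk of a randomized fixed design is an average of risks of deterministic ones, so we consider only the latter. Let $(\xi_i)$ be an orthonormal basis of the space of square-integrable functions of $\eta$. Let $\bar\mu\in\cM$ be the family formed by all components of all $\E[\xi_i\mu_\eta]$. By Parseval's identity, its interior density has norm $\bar w(x)$ at almost every $x$, and $\E\,e(\mu_\eta,\bX)^2=e(\bar\mu,\bX)^2$ for every deterministic $\bX$. From \eqref{eq:key} and Lemma \ref{lem:var},
\[
e_{n+\#G}(\bar\mu)^2-o(n^{-\beta})\le R_n^{\rm fix}\le e_n(\bar\mu)^2 .
\]
Theorem \ref{thm:linear} gives the limit for $R_n^{\rm fix}$.

\subsection{The limit density}
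Let $\bX_n$ be the designs of $n$-point strategies that attain the limit for $R_n^{\rm act}$. Set $Y_n=n^\beta e(\mu_\eta,G\cup\bX_n)^2$ and $Y=\kappa I^{2/q}$. The variable $Y$ is integrable, since $Y\le\kappa\|\mu_\eta\|_{\cM}^2$. By \eqref{eq:path}, $\liminf Y_n\ge Y$ almost surely. By \eqref{eq:key}, $\limsup\E Y_n\le\E Y$. Therefore
\[
\E|Y_n-Y|=\E(Y_n-Y)+2\,\E(Y-Y_n)_+\to0 .
\]
Every subsequence thus has a further subsequence along which $Y_n\to Y$ almost surely. Along it, Theorem \ref{thm:linear}(ii) shows that on $\{I>0\}$ the measure $n^{-1}\sum_{x\in G\cup\bX_n}\delta_x$ converges weakly to $I^{-1}|w_\eta|^q\dd x$. The limit has mass $1$ and $\#G=o(n)$, so the pilot points and any repeated points are negligible. This proves \eqref{eq:law}.\qed

\section{Proof of Theorem \ref{thm:gain}}\label{app:gain}
The map $f\mapsto w_f$ is linear and continuous, so $w_\eta(x)$ is a centered Gaussian vector for almost every $x$. Hence $|w_\eta(x)|^2$ has the law of $\bar w(x)^2\sum_at_aZ_a^2$, where $t_a\ge0$, $\sum_at_a=1$ and the $Z_a$ are independent standard normal variables. By concavity of $t\mapsto t^{q/2}$,
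\[
\E|w_\eta(x)|^q\ge\bar w(x)^q\,\E|Z|^q,
\]
with equality when the index is scalar. Integrating over $x$ and using \eqref{eq:gamma} gives $\gamma^{\rm stop}\ge\gamma_q$, as well as (i). The inequalities $\gamma^{\rm stop}\le\gamma^{\rm act}\le1$ follow from the inclusion of the classes of strategies.

Let $t=1/(2-q)\in(0,1)$, so that $1=tq+2(1-t)$. H\"older's inequality, which is strict here, gives
\[
\sqrt{2/\pi}=\E|Z|<(\E|Z|^q)^t\,(\E Z^2)^{1-t}=\sqrt{\gamma_q}.
\]
As $d\to\infty$, we have $q\to1$ and $\gamma_q\to(\E|Z|)^2=2/\pi$, which is (iii).

In case (ii), $w_\eta=-2\partial_1^2\eta$ and $\bar w$ is constant. The field $w_\eta/\bar w$ has the law of $W(\cdot/\theta)$, where $W$ is a stationary Gaussian field of unit variance whose law does not depend on $\theta$. Its covariance tends to $0$ at infinity by the Riemann--Lebesgue lemma, and hence so does the covariance of $|W|^q$. The ratio $I/\bar I$ has the law of $\int_{\cX}|W(x/\theta)|^q\dd x$. It thus has mean $\E|Z|^q$, and its variance tends to $0$ as $\theta\to0$. By Jensen's inequality, each of its moments is bounded uniformly in $\theta$. Therefore $\E[(I/\bar I)^{2/q}]\to(\E|Z|^q)^{2/q}$, and \eqref{eq:gamma} gives $\gamma^{\rm act}\to\gamma_q$.\qed

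\section{Proof of Proposition \ref{prop:sf}}\label{app:sf}
For $T=D_k$, the function $F$ in the proof of Lemma \ref{lem:var} is a polynomial of degree two in Gaussian variables. Its Hermite expansion shows that $\E\sum_i(\partial_iF)^2\le2\Var F$. The risk of a fixed design $\bX$ is therefore at least $\frac12\E\,e(\mu_\eta,\bX)^2$.

Let $L=\lceil(4Bn)^{1/d}\rceil$ and $h=1/L$. The layer $\{x\in\cX:x_k\le h\}$ consists of $L^{d-1}$ cubes of side $h$. For large $n$, it contains at most $B(nh+1)\le L^{d-1}/2$ design points. Fix a smooth function $\psi$ with compact support in $\{|x_k|<1,\ 0<x_j<1\text{ for }j\ne k\}$ and with integral $1$ over $\{x_k=0\}$. The translates of $\psi(\cdot/h)$ to the cubes of the layer have disjoint supports. At least $L^{d-1}/2$ of them, denoted $\psi_i$, vanish on $\bX$.

For real coefficients $b_i$ and integers $t\ge0$,
\[
\Bigl\|\sum_ib_i\psi_i\Bigr\|_{H^t(\R^d)}^2\le C_th^{d-2t}\sum_ib_i^2 .
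\]
By interpolation, the same holds for $t=s$. Taking $b_i=\int\psi_i\dd\mu_\eta$ in \eqref{eq:e}, we get
\[
e(\mu_\eta,\bX)^2\ge c\,h^{2s-d}\sum_i\Bigl(\int\psi_i\dd\mu_\eta\Bigr)^2 .
\]
Let $y_i$ be a point of the cube that carries $\psi_i$. Since $\nu>2$, the second derivatives of $\eta$ have finite variance, and \eqref{eq:dgsm} gives
\[
\int\psi_i\dd\mu_\eta=-2h^{d-1}\partial_k\eta(y_i)+O(h^d)
\]
in mean-square norm, uniformly in $i$. The variance of $\partial_k\eta(y_i)$ is a positive constant. Hence, for large $n$,
\[
\E\,e(\mu_\eta,\bX)^2\ge c'\,h^{2s-d}\,h^{-(d-1)}\,h^{2(d-1)}=c'\,h^{2s-1}\ge c''\,n^{-\beta+1/d},
\]
which proves the proposition.\qed

\end{document}
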